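\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\begin{document}
\title{Vote margins and optimal rules for the discursive dilemma}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Alabert, Farr\'e and Montes determined how a committee should decide on the conjunction of two premisses in order to minimise, among symmetric and monotone rules, a weighted sum of the two error probabilities. In their model the committee has odd size, and all votes are independent and correct with the same probability, greater than one half. We give a short, self-contained proof of their theorems under the same hypotheses. It is based on the vote margins of the premisses and on finite geometric sums, and it needs no multinomial formulae, derivatives or quotient posets.
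\end{abstract}

{\small
\textbf{Keywords}: Discursive dilemma, truth tracking, vote margin, likelihood ratio.
}

\section{Introduction}
\subsection{Statement of the problem}

A court must find a defendant liable if there was a valid contract ($P$) and the contract was broken ($Q$). Of three judges, one believes both things, one believes only $P$, and one believes only $Q$. Then each premiss has a majority in its favour, while the conclusion $C=P\wedge Q$ has a majority against it. This is the \emph{doctrinal paradox}, or \emph{discursive dilemma}. A court that follows the majorities on the premisses is said to use the \emph{premiss-based} rule.

If the premisses are objectively true or false, one can ask which rule makes the fewest mistakes. Suppose that an odd number $n$ of people vote on both premisses, and that each vote is independently correct with probability $\theta\in(\frac12,1)$. Give weight $w\in(0,1)$ to the probability of accepting $C$ when exactly one premiss is false, and weight $1-w$ to that of rejecting $C$ when both are true. The problem is to minimise the weighted sum among the rules that treat the premisses symmetrically and are monotone in the votes.

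Alabert, Farr\'e and Montes \cite{AFM} solved this problem in three theorems. The first identifies the optimal rule. The second says how its verdict depends on $\theta$ when $w=\frac12$. The third gives the exact range of parameters in which the premiss-based rule is optimal. Our purpose is to prove all three more simply.

\bigskip
Let $a$ and $b$ be the \emph{margins} of $P$ and $Q$, that is, the votes in favour minus the votes against, and let $q=(1-\theta)/\theta$. Making $P$ false multiplies the probability of the observed votes by $q^a$, and making $Q$ false multiplies it by $q^b$. This leads directly to the optimal rule:
\begin{equation*}
\text{accept $C$ when}\quad \frac{q^a+q^b}{2}<\frac{1-w}{w}\ .
\end{equation*}
In this form the rule is visibly symmetric and monotone. The left-hand side is not always monotone in $q$, and for this reason \cite{AFM} studies its shape case by case. But when $w=\frac12$ only the sign of $2-q^a-q^b$ matters. After division by $1-q$, this quantity is a sum of monomials that are all non-decreasing in $q$, and so it changes sign at most once.

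\subsection{Related literature}

\textbf{The dilemma and its optimal rule.}
The paradox was discussed for courts by Kornhauser and Sager \cite{KS}, and put in logical form by List and Pettit \cite{LP}. The model, the class of rules and the criterion used here are those of Alabert and Farr\'e \cite{AF}, who compared three particular rules. Bozbay, Dietrich and Peters \cite{BDP} and Terzopoulou and Endriss \cite{TE} study optimal rules in related models, with strategic voters and with incomplete judgments respectively.

The closest work is \cite{AFM}, which contains the only earlier proof that we know. Our Theorems \ref{thm:rule}, \ref{thm:cases} and \ref{thm:pb} correspond to its Theorem 4.2 (together with Lemma 4.3), Theorem 4.5 and Theorem 4.9, in the numbering of the arXiv version. The proof there has three stages. It first computes, from the multinomial laws of the votes, the effect of changing one verdict, and checks that the resulting rule is monotone. It then differentiates an auxiliary function, finds its limits in each of three cases, and locates its minimum in the last one. Finally, it builds a quotient of the poset of voting results and finds two extreme classes in it.

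We keep two ideas from that proof: the loss is minimised term by term, and the premiss-based rule is tested against two extreme values. A one-vote likelihood ratio replaces the computations of the first stage, a geometric sum replaces the whole of the second, and the quotient poset is dropped from the third. No result of \cite{AF} or \cite{AFM} is assumed.

\textbf{Margins and likelihood ratios.}
The tools are classical. That the evidence carried by a vote on a single question depends only on the margin goes back to Condorcet; see List \cite{List}. Choosing an acceptance region by the size of a likelihood ratio is the argument of Neyman and Pearson \cite{NP}, and averaging the ratio over a symmetry is standard in hypothesis testing \cite{LR}. Nitzan and Paroush \cite{NiP} used likelihood ratios to find optimal committee rules for one question. The monotonicity of $(1-q^k)/(1-q)$ is the familiar fact behind Bernoulli's inequality.

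\subsection{Organisation of the paper}

Sections \ref{sec:rules} and \ref{sec:model} give the definitions and the likelihood ratios. Section \ref{sec:main} proves the three theorems. Section \ref{sec:disc} comments on the scope of the argument. Two complements, not needed for the theorems, are proved in an appendix.

\section{Voting tables and decision rules}\label{sec:rules}

The committee has $n=2m+1$ members, with $m\ge1$. A \emph{table} $T=(x,y,z,t)$ records how many of them vote for $P\wedge Q$, $P\wedge\neg Q$, $\neg P\wedge Q$ and $\neg P\wedge\neg Q$, in this order. Its \emph{transpose} is $T'=(x,z,y,t)$. A \emph{step} consists in one member changing $\neg P$ to $P$, or $\neg Q$ to $Q$. We write $T\le S$ if $S$ is reached from $T$ in zero or more steps.

A \emph{decision rule} $r$ gives each table the value $1$ (conclude $C$) or $0$ (conclude $\neg C$). We say accordingly that it \emph{accepts} or \emph{rejects} the table.

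\begin{definition}
A rule $r$ is \emph{symmetric} if $r(T)=r(T')$ for all $T$. It is \emph{admissible} if, in addition, $T\le S$ implies $r(T)\le r(S)$.
\end{definition}

The \emph{margins} of a table are
\begin{equation*}
a:=(x+y)-(z+t)\ ,\qquad b:=(x+z)-(y+t)\ .
\end{equation*}
They are odd integers between $-n$ and $n$. Transposition exchanges them, and a step adds $2$ to one of them and leaves the other fixed.

\begin{example}
The \emph{premiss-based} rule accepts exactly the tables with $a>0$ and $b>0$. It is therefore admissible.
\qed
\end{example}

\section{Probabilistic model and optimisation criterion}\label{sec:model}
\subsection{Probabilistic model}

The \emph{state of nature} is the actual truth value of the two premisses, and we write it as a subscript of $\mathbb P$. In every state, the $2n$ votes (one for each member and premiss) are independent, and each is correct with probability $\theta\in(\frac12,1)$, called the \emph{competence}. Put
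\begin{equation*}
q:=\frac{1-\theta}{\theta}\ ,\qquad p(T):=\mathbb P_{P\wedge Q}(T)>0\ .
\end{equation*}
As $\theta$ increases from $\frac12$ to $1$, $q$ decreases from $1$ to $0$. The premisses play identical roles in the state $P\wedge Q$, so $p(T')=p(T)$.

\begin{proposition}\label{pr:ratio}
For a table $T$ with margins $a$ and $b$,
\begin{equation*}
\mathbb P_{\neg P\wedge Q}(T)=q^a\,p(T)\ ,\qquad \mathbb P_{P\wedge\neg Q}(T)=q^b\,p(T)\ .
\end{equation*}
\end{proposition}
\begin{proof}
When $P$ changes from true to false, the probability of each vote for $P$ is multiplied by $q$, and that of each vote against $P$ is divided by $q$. By independence, every list of individual votes producing $T$ has its probability multiplied by $q^a$. The same argument applies to $Q$.
\end{proof}

\subsection{Optimisation criterion}

For a weight $w\in(0,1)$, the \emph{loss} of a rule is
\begin{equation*}
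L_w(r):=w\,\mathbb P_{P\wedge\neg Q}\{r=1\}+(1-w)\,\mathbb P_{P\wedge Q}\{r=0\}\ .
\end{equation*}
False positives are measured in the state $P\wedge\neg Q$ because this is the worst case for an admissible rule (see the appendix). An admissible rule is \emph{optimal} if no admissible rule has a smaller loss. We abbreviate
\begin{equation*}
\xi:=\frac{2(1-w)}{w}\ .
\end{equation*}

\section{Main results}\label{sec:main}

We start with the description of the optimal rules, using the terminology of \cite{AFM}.

\begin{definition}
A table $T$ is \emph{good} if the loss of an admissible rule that rejects $T$ goes down when its value is changed to $1$ on $T$ and $T'$, and nowhere else.
\end{definition}

\begin{theorem}\label{thm:rule}
Let $0<w<1$ and $\frac12<\theta<1$. A table is good if and only if $q^a+q^b<\xi$. The rule that accepts exactly the good tables is admissible and optimal. An arbitrary admissible rule is optimal if and only if it accepts all tables with $q^a+q^b<\xi$ and rejects all tables with $q^a+q^b>\xi$.
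\end{theorem}
\begin{proof}
Let $r$ be symmetric. Transposition permutes the accepted tables, preserves $p$ and exchanges the margins, so $p(T)q^a$ and $p(T)q^b$ have the same sum over these tables. Hence, by Proposition \ref{pr:ratio},
\begin{equation}\label{eq:loss}
\begin{split}
L_w(r)&=1-w+\sum_{r(T)=1}p(T)\big(wq^b-(1-w)\big)\\
&=1-w+\frac w2\sum_{r(T)=1}p(T)\big(q^a+q^b-\xi\big)\ .
\end{split}
\end{equation}
In the last sum $T$ and $T'$ have equal terms, so the good tables are those whose term is negative. Over all sets of tables, this sum is least exactly when it includes every negative term and no positive one. The set of good tables attains the minimum. It also defines an admissible rule, because $q^a+q^b$ is unchanged by transposition and decreases at each step.
\end{proof}

The second theorem concerns equal weights. Informally, the conclusion is accepted if both premisses win their vote, and rejected if the margins do not have a positive sum. In the remaining case, a large majority for one premiss outweighs a smaller majority against the other only when the competence is low.

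\begin{theorem}\label{thm:cases}
Let $w=\frac12$ and $\frac12<\theta<1$, and let $r$ be an optimal rule. For a table $T=(x,y,z,t)$, put $\rho:=x-t$ and $\alpha:=|y-z|$. Exactly one of the following cases occurs.
\begin{enumerate}[a)]
\item $\rho\le0$. Then $r(T)=0$.
\item $\rho>\alpha$. Then $r(T)=1$.
\item $0<\rho<\alpha$. Then there is $\theta_0\in(\frac12,1)$, depending only on $\rho$ and $\alpha$, such that $r(T)=1$ if $\theta<\theta_0$ and $r(T)=0$ if $\theta>\theta_0$.
\end{enumerate}
\end{theorem}
\begin{proof}
The margins are $\rho+\alpha$ and $\rho-\alpha$, in some order. They are odd, so $\rho\ne\alpha$ and the list is complete. Since $\xi=2$, Theorem \ref{thm:rule} says that $T$ is accepted if
\begin{equation*}
D(q):=\frac{1-q^a}{1-q}+\frac{1-q^b}{1-q}
\end{equation*}
is positive, and rejected if it is negative. Expand both fractions, thereby defining $D$ also at $q=1$:
\begin{equation*}
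\frac{1-q^k}{1-q}=
\begin{cases}
1+q+\dots+q^{k-1}\ , & k>0\ ,\\
-q^{-1}-q^{-2}-\dots-q^{-|k|}\ , & k<0\ .
\end{cases}
\end{equation*}
If $\rho>\alpha$, both margins are positive and $D>0$, which is b). Otherwise the term $-q^{-1}$ is present. As every term is non-decreasing in $q$, the function $D$ then increases strictly and continuously on $(0,1]$, from $-\infty$ to $D(1)=a+b=2\rho$. If $\rho\le0$, it is negative on $(0,1)$, which is a). If $\rho>0$, it passes from negative to positive at a single point $q_0\in(0,1)$, which is c) with $\theta_0=1/(1+q_0)$.
\end{proof}

\begin{example}
Suppose that three judges all accept $P$, but only one accepts $Q$. The table is $(1,2,0,0)$, with $a=3$ and $b=-1$, so $D(q)=1+q+q^2-q^{-1}$. The threshold is given by $q_0+q_0^2+q_0^3=1$. This yields $\theta_0\approx0.6478$, the value listed in \cite[Table 2]{AFM}.
\qed
\end{example}

The corresponding description for $w\neq\frac12$ is in the appendix. We turn to the premiss-based rule.

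\begin{theorem}\label{thm:pb}
Let $0<w<1$ and $\frac12<\theta<1$. For a committee of odd size $n\ge3$, optimality of the premiss-based rule is equivalent to
\begin{equation*}
\theta\ge w\quad\text{and}\quad
\frac{\theta}{1-\theta}+\Big(\frac{1-\theta}{\theta}\Big)^{n}\ge\frac{2(1-w)}{w}\ .
\end{equation*}
\end{theorem}
\begin{proof}
On an accepted table both margins are at least $1$, so $q^a+q^b\le2q$, with equality at $(m+1,0,0,m)$. On a rejected table one margin is at most $-1$ and the other at most $n$, so $q^a+q^b\ge q^{-1}+q^n$, with equality at $(m,m+1,0,0)$. By Theorem \ref{thm:rule}, the rule is optimal exactly when $2q\le\xi\le q^{-1}+q^n$. These are the two stated inequalities.
\end{proof}

\begin{corollary}
Let $0<w<1$ and $\frac12<\theta<1$. If $\theta\ge\max\big\{w,\frac{2(1-w)}{2-w}\big\}$, the premiss-based rule is optimal for every odd $n\ge3$.
\end{corollary}
\begin{proof}
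The bound $\theta\ge\frac{2(1-w)}{2-w}$ is equivalent to $q^{-1}\ge\xi$, so both conditions of Theorem \ref{thm:pb} hold.
\end{proof}

\section{Conclusions and discussion}\label{sec:disc}

The three theorems of \cite{AFM} follow from identity (\ref{eq:loss}), in which each premiss enters through its own margin. The identity also settles ties, since it describes all the optimal rules. We close with two remarks on the scope of the argument.

\begin{itemize}
\item \emph{Several premisses.}
Consider the conjunction of $s\ge2$ premisses, an extension suggested in \cite{AFM}. Keep $n$ odd and the votes independent and of equal competence. Tables now count the $2^s$ possible ballots, symmetry means invariance under all permutations of the premisses, and false positives are measured with exactly one false premiss. If $a_1,\dots,a_s$ are the margins, making premiss $j$ false multiplies the probability of a table by $q^{a_j}$. Averaging over $j$ gives, for a symmetric rule,
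\begin{equation*}
L_w(r)=1-w+w\sum_{r(T)=1}p(T)\Big(\frac{q^{a_1}+\dots+q^{a_s}}{s}-\frac{1-w}{w}\Big)\ ,
\end{equation*}
where $p$ is the law of the table when all premisses are true. The expression in parentheses is symmetric and decreases at each step. The rule that accepts when it is negative is therefore admissible and optimal.

\item \emph{Unequal competences or dependent votes.}
Proposition \ref{pr:ratio} uses both independence and equal competence. Without them, the likelihood ratio of a table need not be a function of its margins. These situations are outside the theorems of \cite{AFM}, and we make no claim about them.
\end{itemize}

\section*{Appendix}

$\bullet$ \emph{Dependence on the competence for $w\ne\frac12$ (Section \ref{sec:main}):}

Say that a table has type \textbf{a}, \textbf{b} or \textbf{c} according to its case in Theorem \ref{thm:cases}. As observed in \cite{AFM}, the set of values of $\theta$ for which it is good has the following form, where $\theta_0,\theta_1\in(\frac12,1)$ depend on the table and on $w$:
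\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & type \textbf{a} & type \textbf{b} & type \textbf{c}\\ \hline
$w<\frac12$ & $(\frac12,\theta_0)$ & $(\frac12,1)$ & $(\frac12,\theta_0)$\\
$w>\frac12$ & $\emptyset$ & $(\theta_0,1)$ & $\emptyset$ or $(\theta_0,\theta_1)$
\end{tabular}
\end{center}
Integer powers of $q$ are convex on $(0,1)$, so $q^a+q^b<\xi$ defines an open interval of values of $q$, possibly empty, and hence one of values of $\theta$. It remains to look at the two ends. As $\theta\to1$, the sum $q^a+q^b$ tends to $0$ for type \textbf{b} and to $\infty$ for the other types. So near $\theta=1$ the good tables are exactly those of type \textbf{b}. As $\theta\to\frac12$, the sum tends to $2$. So near $\theta=\frac12$ every table is good if $w<\frac12$, and none is if $w>\frac12$. Finally, for type \textbf{a} we proved $D<0$, that is, $q^a+q^b>2$, so these tables are never good if $w>\frac12$. This accounts for all six entries.

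\bigskip
$\bullet$ \emph{The worst state for a false positive (Section \ref{sec:model}):}

For an admissible rule $r$,
\begin{equation*}
\mathbb P_{\neg P\wedge\neg Q}\{r=1\}\le\mathbb P_{P\wedge\neg Q}\{r=1\}=\mathbb P_{\neg P\wedge Q}\{r=1\}\ .
\end{equation*}
The equality holds by symmetry. For the inequality we use the coupling of \cite[Proposition 3.2]{AFM}, written with independent uniform variables $U_1,\dots,U_n$ on $[0,1]$. Let member $i$ vote for $P$ when $U_i\le1-\theta$ in the state $\neg P\wedge\neg Q$, and when $U_i\le\theta$ in the state $P\wedge\neg Q$. Draw the votes on $Q$ independently of the $U_i$, and use the same ones in both states. The two resulting tables $T$ and $S$ have the required laws, and $T\le S$ because $1-\theta<\theta$. Hence $r(T)\le r(S)$, and the inequality follows by taking expectations.

\end{document}
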